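# When Retraining Cannot Be Beaten: The Oracle Cost of Time-Window Influence in Convex SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Influence Tracker (DIT) of Xu and Wu approximates the leave-one-out influence of a sample over a training window from one stored run. We study how much of the cost of retraining any method can save if its accuracy must be guaranteed. We consider $T$ steps of SGD on $N$ smooth, convex, Lipschitz losses in unrestricted dimension, with a constant stable step size and independently drawn batches of fixed size. The relative error $\varepsilon$ is measured against the stability bound on influence. For large $N$ and $T\ge CN\log N$ we prove three results. 1) If $T$ is polynomial in $N$, $\varepsilon\to0$ and $T=o(N^2/\varepsilon^2)$, every method needs a $1-o(1)$ fraction of the oracle calls used by retraining once per sample, even when all derivatives along the stored run are free. 2) This threshold has the right order, because $O(N^2/\varepsilon^2)$ gradients per sample suffice for every $T$. 3) For each fixed small $\varepsilon$, the optimal cost per sample is $\Theta(\min\{T,N^2\})$.

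## I. Introduction

Leave-one-out retraining is the reference against which influence estimators are judged, and it takes one training run per sample. DIT [1] replaces these runs by a linearization along the original trajectory. It answers queries about any time window, and its reported correlation with retraining reaches 0.99. Its error bound, however, grows exponentially with the training length.

This gap raises two questions:

*1) Can a better estimator be both much cheaper than retraining and provably accurate?*

*2) Must the cost of an accurate estimate keep growing with the training length?*

We answer both for convex losses, where lower bounds face three obstacles. First, SGD steps are non-expansive, so a small hidden perturbation cannot be amplified. Second, the same $N$ losses return in every epoch, so an estimator might learn them once. Third, all counterfactual runs stay near the stored run, so work might be shared among samples.

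To overcome these obstacles, we use the randomness of SGD itself. The most recent batches steer the iterate to a new region at almost every step. There each counterfactual run collects secret bits of its own, and the sign of its influence stays hidden until nearly all of them are known.

Under the assumptions in the abstract, the contributions are as follows.

- **Optimality of Retraining, with Leading Constant One.** For polynomially long runs and errors well below an explicit threshold, no randomized adaptive estimator saves a fixed fraction of the cost of retraining.
- **No Sharing Between Samples and No Discount for Late Windows.** The lower bounds add up over samples. For polynomially long runs they apply even to the sign of the influence in the last step.
- **Saturation of the Cost.** Beyond the threshold a coarse replay beats retraining, and its cost is of optimal order at every fixed small relative error.

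## II. Preliminaries

We write $\ell_i(\theta)$ for the loss of sample $i\in[N]$. The batch size $B$ is fixed throughout.

**Definition 1 (Admissible Instance).** An instance consists of a step size $\eta$, a bound $G$, an initial point, and convex $C^\infty$ losses $\ell_1,\dots,\ell_N$ on some $\mathbb R^p$. It is admissible if $\|\nabla\ell_i\|\le G$ and $\nabla^2\ell_i\preceq I/\eta$ everywhere.

**Definition 2 (SGD and Counterfactual SGD).** The schedule $S_0,\dots,S_{T-1}$ is independent of the instance. Each $S_t$ is a multiset of $B$ independent uniform draws from $[N]$, and
$$\theta^{[t+1]}=\theta^{[t]}-\frac\eta B\sum_{i\in S_t}\nabla\ell_i(\theta^{[t]}).$$
Run $-j$ has the same initial point and schedule but omits the draws equal to $j$. Its iterates are $\theta_{-j}^{[t]}$, and $\Delta\theta_{-j}^{[t]}=\theta_{-j}^{[t]}-\theta^{[t]}$.

**Definition 3 (Window Influence [1]).** For $0\le t_1<T$ and a query function with $\|q(t)\|\le1$,
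$$Q_{-j}^{[t_1,T]}(q)=\langle q(T),\Delta\theta_{-j}^{[T]}\rangle-\langle q(t_1),\Delta\theta_{-j}^{[t_1]}\rangle .$$

Let $\nu_j(t)$ be the number of draws of $j$ before step $t$, divided by $B$. Every step of run $-j$ is a non-expansive map, so the stability argument of [2] gives
$$\|\Delta\theta_{-j}^{[t]}\|\le\eta G\,\nu_j(t),\qquad \mathbb E\,\nu_j(T)=T/N. \tag{1}$$
Thus $\eta GT/N$ is the natural scale of influence.

## III. Cost of Influence in a Time Window

### A. Problem Formulation

An estimator receives $\eta$, $G$, $q$, the schedule and the original iterates for free. It also receives the values and all derivatives of all losses at those iterates. It may then make adaptive randomized *calls*. A call $(i,\theta)$ returns the value and all derivatives of $\ell_i$ at any point $\theta$. Computation is unrestricted.

In this model DIT makes no calls, and retraining makes at most $BT$ calls per sample.

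**Definition 4 (Cost).** For given $N,T,t_1$, let $\mathcal C(m,\delta)$ be the least budget of calls with which an estimator achieves
$$\mathbb E\big(\widehat Q_j-Q_{-j}^{[t_1,T]}(q)\big)^2\le(\delta\eta G)^2,\qquad j=1,\dots,m,$$
for every admissible instance and query function. The expectation is over the schedule and the estimator's randomness.

Relative error $\varepsilon$ means $\delta=\varepsilon T/N$. The threshold is
$$\delta^*=\min\{T/N,\ \sqrt T\}.$$

### B. Lower Bounds

**Theorem 1 (Optimality of Retraining).** Fix integers $B,d\ge1$ and $\kappa\in(0,1)$. There are $c,C>0$ such that, whenever $N\ge C$ and $CN\log N\le T\le N^d$,
$$\mathcal C(m,\delta)\ge(1-\kappa)\,mBT\qquad\text{for all }\delta\le c\,\delta^*,\quad m\le N,\quad t_1<T.$$

The condition on $\delta$ says that $\varepsilon\le c$ and $T\le c^2N^2/\varepsilon^2$. To treat all windows at once, Theorem 1 uses a time-dependent query. The next theorem uses a constant query, so the influence is exactly the effect on a linear test loss.

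**Theorem 2 (Sign Recovery).** Under the hypotheses of Theorem 1, there are a unit vector $q$ and a random admissible instance of dimension $O(T)$, carrying signs $\beta_1,\dots,\beta_N$, with two properties.

1. For each $j$ and $t_1<T$, with probability at least $1-\kappa$,
$$\beta_j\,Q_{-j}^{[t_1,T]}(q)\ge c\,\eta G\,\delta^*\,\frac{T-t_1}{T}.$$
2. The expected fraction of the signs recovered by any estimator with $K$ calls is at most
$$\frac12+\frac{K}{2(1-\kappa)NBT}+\frac2N .$$

Retraining for $\lfloor K/(BT)\rfloor$ samples and guessing the other signs essentially attains this bound.

**Theorem 3 (Long Runs).** Fix $B$. There are $c,C>0$ such that for $N\ge C$, every $T\ge N^2$, and all $\varepsilon\le c$, $m\le N$ and $t_1<T$,
$$\mathcal C(m,\varepsilon T/N)\ge c\,m\min\{T,\ N^2/\varepsilon\}.$$

### C. Structure of the Hard Instance

The parameter has four blocks. A *tag* records which sample is missing. An *address* changes as training proceeds. A *memory* receives, at each draw, a secret bit selected by the tag and the address. An *output* coordinate moves only after the memory holds enough correct bits.

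Order $T$ orthogonal memory increments have total length of order $\sqrt T$. This is large enough to control an output of that size without amplification. Appendix A builds the instance, and Appendix B supplies two kinds of address.

## IV. Coarse Replay

Errors much larger than $\eta G\sqrt T$ do not resolve the sampling noise of SGD. The counterfactual run can then be replaced by a shorter, independent run with larger steps.

> **Algorithm 1: Coarse Replay**
>
> **Require:** sample $j$, window $[t_1,T]$, query $q$, budget $k$.
> 1. Set $w_0=\theta^{[0]}$.
> 2. For $l=0,\dots,k-1$, draw a fresh uniform $i\in[N]$ and set $w_{l+1}=w_l-\frac{\eta T}{k}\mathbf 1_{i\ne j}\nabla\ell_i(w_l)$.
> 3. Return $\langle q(T),w_k-\theta^{[T]}\rangle-\langle q(t_1),w_{\lfloor kt_1/T\rfloor}-\theta^{[t_1]}\rangle$.

**Theorem 4 (Upper Bounds).** Let $T\ge N$. Then $\mathcal C(m,\delta)\le mBT$. If $\delta\ge6\sqrt T$, then $\mathcal C(m,\delta)\le m\lceil36T^2/\delta^2\rceil$. If $\delta\ge3T/N$, then $\mathcal C(m,\delta)=0$.

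The proof is in Appendix C. Theorems 1, 3 and 4 together give the following.

**Corollary 5.** Fix $B$.

1. Let $N\to\infty$ with $T/(N\log N)\to\infty$ and $T\le N^{O(1)}$. Then
$$\frac{\mathcal C(m,\delta)}{mBT}\longrightarrow\begin{cases}1&\text{if }\delta/\delta^*\to0,\\ 0&\text{if }\delta/\delta^*\to\infty.\end{cases}$$
2. For each sufficiently small fixed $\varepsilon$, all large $N$ and all $T\ge CN\log N$,
$$\mathcal C(m,\varepsilon T/N)=\Theta\big(m\min\{T,N^2\}\big).$$

## V. Implications for DIT

*Error bound.* On admissible instances DIT multiplies by contractions, so its estimate also obeys (1). Its root-mean-square error is therefore $O(\eta GT/N)$. On our instances DIT returns zero with high probability. The true influence over $[0,T]$ has order $\eta GT/N$, by Theorem 2 for $CN\log N\le T\le N^2$ and by Appendix B.2 with $n=N$ for larger $T$. So this order is exact for large $N$.

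*Smoothness assumptions.* The hard losses have Lipschitz Hessians. The rescaling $\ell\mapsto s^2\ell(\cdot/s)$ divides their Lipschitz constant $L_H$ by $s$ and leaves $Q/(\eta G)$ unchanged. Hence the condition $\eta\le1/L_H$ of [1] can be met as well.

*Refinements and late windows.* Higher-order corrections along the stored run are free in our model. By Theorem 2, adding any constant number of retraining runs to them yields sign accuracy only $1/2+O(1/N)$. This includes the late windows recommended in [1] for finding corrupted samples.

These are worst-case statements. They show that an explanation of the accuracy observed in [1] needs more than smoothness, convexity and stability.

## VI. Related Works

SGD-influence [3] linearizes the counterfactual run, and DIT [1] extends it to windows. Data value embeddings [4] and MAGIC [5] scale related derivatives to large models, and Deng et al. [6] analyze the errors of such estimators. DeltaGrad [7] speeds up retraining from a cached run, with guarantees under strong convexity. Gunn [8] predicts deletions from sketched higher derivatives under a stability assumption different from (1). Our results show that convexity and (1) alone cannot support a guarantee of that kind.

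Oracle lower bounds are known for convex minimization [9], finite sums [10] and linear systems [11]. They concern finding a solution. Closer to our task are lower bounds for general initial value problems [12], which do not impose convexity or provide a stored neighboring run. We know of no earlier published lower bound for counterfactual convex SGD that matches retraining.

Several ingredients have precedents. Hiding information in disjoint bumps is standard [12], and convex losses with many disjoint caps appear in Feldman [13]. Schliserman, Sherman and Koren [14] encode past samples in the iterates of convex gradient methods. Bassily et al. [15] accumulate orthogonal steps of total length $\eta\sqrt T$ on nonsmooth losses. The comparison with gradient flow in Appendix C is a standard argument in the tradition of [16], and related deviation bounds appear in [17]. The main contribution here is the lower bounds and the threshold that they identify.

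## VII. Conclusion

For polynomially long convex SGD runs with fixed batch size and small relative error $\varepsilon$, retraining is optimal in the worst case from order $N\log N$ steps up to order $N^2/\varepsilon^2$ steps. After that, the cost has a bound independent of the training length. Past the threshold we determine the dependence on $N$ and $T$ for fixed $\varepsilon$, but the dependence on $\varepsilon$ remains between $1/\varepsilon$ and $1/\varepsilon^2$. Growing batch sizes and fixed dimension also remain open.

## Appendix A. Construction of the Hard Instance

Fix $\kappa\in(0,1/10]$ and a constant $C_0$. Let $\eta\le1$ and $\tau=\eta T\ge N$. Constants may depend on $B,\kappa,C_0$, and derivatives are measured in operator norm.

**Addressing scheme.** A scheme consists of:

- a block $x$ of parameters and a finite set of addresses $a$;
- convex $C^\infty$ functions $A_1,\dots,A_N$ and $D_a\ge0$ of $x$;
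- an integer $M$ and a real $R$ with $\tau/C_0\le R\le M\le C_0\tau$;
- a map $\pi(i,a)\in[M]$, possibly random but independent of the schedule.

We require three properties.

- **(S1)** $\|\nabla A_i\|\le G_0$ and $\nabla^2A_i\preceq(1-\frac1{10B})I$. The third derivative of $A_i$ and the first three derivatives of $D_a$ are bounded by $C_0$.
- **(S2)** $D_a+D_{a'}\ge19$ for $a\ne a'$.
- **(S3)** $\nabla^2D_a\preceq C_0\nabla^2A_i$ wherever $D_a\le8$.

**Auxiliary functions.** Fix a convex $C^\infty$ function $\sigma$ with $\sigma(s)=0$ for $s\le0$ and $\sigma(s)=s-\frac12$ for $s\ge1$. Then $0\le\sigma'\le1$ and $s-\frac12\le\sigma(s)\le\max\{s,0\}$. We will choose a small constant $\gamma$ and then a smaller constant $\alpha$. Put $\zeta=\gamma/(48B)$, $\Lambda=23/\kappa$, and
$$h(s)=\sqrt{1+s^2},\qquad \omega(s)=\sigma(s-3)+\sigma(-s-3),\qquad \psi(s)=1-2\sigma(1-s/\zeta).$$
The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi=1$ on $[\zeta,\infty)$.

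**Losses.** The parameter is $\theta=(x,y,u,v)$, with memory $y\in\mathbb R^M$, tag $u\in\mathbb R^N$ and output $v\in\mathbb R$. It starts at zero. Write $\bar u=u/\sqrt\tau$ and $\bar v=v/\sqrt\tau$, and let $e_v$ be the unit vector of the output.

The *secrets* are uniform signs $s_{j,k}$ and $\beta_j$, for $j\in[N]$ and $k\in[M]$. They are independent of each other and of everything else. Define
$$P_j=\sigma(\bar u_j)+\sum_{l\ne j}\sigma(20-\bar u_l),\qquad W=\Big(1+\sum_k\omega(y_k)^2\Big)^{1/2}-1,\qquad \Psi_j=\frac1R\sum_k\psi(s_{j,k}y_k).$$
The functions $P_j$, $W$ and $-\Psi_j$ are convex. With $C_1=M/(\kappa R)$, put
$$\phi_{i,j,a}=1+\sigma(2-s_{j,k}y_k)-W-D_a-P_j,\qquad\text{where }k=\pi(i,a),$$
$$\rho_j=2+\tfrac6\kappa(\Psi_j-1)-\beta_j\bar v-\omega(\bar v)-C_1P_j .$$
The loss of sample $i$ is
$$\begin{aligned}\ell_i={}&A_i(x)+\gamma W+\frac1\tau\sum_kh(y_k)+\sum_lh(\bar u_l)-\Lambda N\bar u_i+\alpha\,\omega(\bar v)\\ &+\gamma\sum_{j,a}\sigma(\phi_{i,j,a})+\alpha\sum_j\sigma(\rho_j).\end{aligned}\tag{2}$$
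The first line contains no secrets. We call the two kinds of terms in the second line *write caps* and *read caps*.

**Regularity and exposure.** A schedule is *regular* if $|\nu_j(t)-t/N|\le T/(\Lambda N)$ for all $j$ and all $t\le T$. By the maximal form of Bernstein's inequality, this fails with probability at most $2Ne^{-T/(3\Lambda^2N)}$. That is at most $1/N$ when $T\ge CN\log N$.

Step $t$ is a *middle step* if $\kappa T\le t<(1-\kappa)T$. In run $-j$, consider a draw $i\ne j$ at a middle step whose iterate has $D_a(x)=0$. We say that it gives *exposure* $\eta/B$ to cell $\pi(i,a)$. Our last requirement is:

- **(S4)** For each $j$, the following event has probability at most $\kappa$: the schedule is regular, but fewer than $R$ cells receive total exposure at least $1/(12B)$ in run $-j$.

**Proposition 6.** Assume (S1)–(S3). Let $\gamma$ be any sufficiently small constant, let $\alpha$ be sufficiently small given $\gamma$, and let $N\ge C$ and $T\ge CN\log N$.

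(a) The instance is admissible with $G=G_0+C(1+N/\sqrt\tau)$, and its third derivatives are bounded.

(b) Under (S4), for each $j$ and $t_1<T$, with probability at least $1-2\kappa$,
$$\beta_jQ_{-j}^{[t_1,T]}(e_v)\ge\frac{\alpha\kappa}4\sqrt\tau\,\frac{T-t_1}T .$$

(c) Any guesses $\hat\beta_1,\dots,\hat\beta_m$ made with $K$ calls satisfy
$$\frac1m\sum_{j\le m}\Pr(\hat\beta_j=\beta_j)\le\frac12+\frac K{2(1-2\kappa)mR}+\frac2N .$$

(d) Under (S4), $\mathcal C(m,\delta)\ge(1-9\kappa)mR$ whenever $\delta\eta G\le\alpha\kappa^{3/2}\sqrt\tau/4$.

*Proof.*

**Step 1: Disjointness of the Caps**

Since $\omega(s)\ge|s|-3.5$, we have $W\ge|y_k|-4.5$. Hence
$$\phi_{i,j,a}\le7.5-D_a-P_j,\qquad \rho_j\le5.5+\tfrac6\kappa(\Psi_j-1)-C_1P_j. \tag{3}$$
A cap vanishes in a neighborhood of any point where its argument is negative. Otherwise we call it *active*. Using $\Psi_j\le M/R$ in (3), we find:

- An active write cap has $D_a\le8$ and $P_j\le8$.
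- An active read cap has $P_j\le8$ and $\Psi_j>1-\kappa$.

For $j\ne j'$ we have $P_j+P_{j'}\ge\sigma(\bar u_j)+\sigma(20-\bar u_j)\ge19$. Together with (S2), this shows that at most one write cap and one read cap of $\ell_i$ are active at any point.

**Step 2: Convexity and Smoothness**

If $f$ and $g$ are convex, then
$$\nabla^2\sigma(f-g)=\sigma''\,\nabla(f-g)\nabla(f-g)^{\top}+\sigma'\,\nabla^2(f-g)\succeq-\nabla^2g .$$
So the first line of (2) must compensate for $\gamma\nabla^2(W+D_a+P_j)$ when a write cap is active. It must also compensate for $\alpha\nabla^2(-\frac6\kappa\Psi_j+\omega(\bar v)+C_1P_j)$ when a read cap is active. We treat the terms in turn.

- The terms $\gamma W$ and $\alpha\omega(\bar v)$ occur in the first line.
- By (S3), $\nabla^2A_i\succeq\gamma\nabla^2D_a$ if $\gamma\le1/C_0$.
- In the coordinates $\bar u$, the Hessian of $P_j$ is diagonal and bounded. Its $l$-th entry vanishes unless $\bar u_l\in[0,20]$, where $h''$ is bounded below. So $\sum_lh(\bar u_l)$ compensates if $\gamma+\alpha C_1$ is small. We also require $\gamma+\alpha C_1\le1$.
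- The Hessian of $-\Psi_j$ is diagonal, with entries $O(1/(\zeta^2R))$ that vanish unless $|y_k|\le\zeta$. Since $R\ge\tau/C_0$, the term $\tau^{-1}\sum_kh(y_k)$ compensates if $\alpha$ is small.

Thus $\ell_i$ is convex.

The first three derivatives of $W$ are bounded independently of $M$. Indeed, $W$ composes $w\mapsto\sqrt{1+\|w\|^2}-1$ with a coordinatewise map, and both have this property. Also $\|\nabla P_j\|\le\sqrt{N/\tau}\le1$ and $\|\nabla\Psi_j\|\le2\sqrt M/(\zeta R)$, and the higher derivatives of these two functions are diagonal.

Hence the first three derivatives of $\phi_{i,j,a}$ are bounded by a constant independent of $\gamma$ and $\alpha$. Those of $\rho_j$ are bounded by a constant that may depend on $\gamma$ but not on $\alpha$. By Step 1,
$$\|\nabla^2\ell_i\|\le1-\tfrac1{10B}+\tfrac1\tau+C\gamma+C_\gamma\alpha\le1 .$$
The linear term has gradient norm $\Lambda N/\sqrt\tau$, and all other terms except $A_i$ have bounded gradients. This proves (a).

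**Step 3: The Tag and the Original Run**

Assume that the schedule is regular. A retained draw $i$ changes $\bar u$ by $-\nabla_{\bar u}\ell_i/(BT)$. Apart from the linear term, each partial derivative has size at most $1+\gamma+\alpha C_1\le2$. So $|\bar u_l^{[t]}-\Lambda N\nu_l(t)/T|\le2$, and therefore
$$|\bar u_l^{[t]}-\Lambda t/T|\le3. \tag{4}$$
This holds for all $l$ in the original run, and for all $l\ne j$ in run $-j$.

In the original run, (4) gives $P_j\ge19+\bar u_j-\bar u_l\ge13$ for every $j$, so no cap is ever active. Consequently $v^{[t]}=0$, and the free information does not depend on the secrets. The losses do not depend on $v$ near this run, so DIT returns zero for the query $e_v$.

In run $-j$ we have $\bar u_j=0$ at all times. Indeed, when $\bar u_j=0$, every $l\ne j$ has $P_l\ge\sigma(20)>8$, so only caps with index $j$ can be active. Since $h'(0)=\sigma'(0)=0$, no retained draw moves $\bar u_j$. By (4), it follows that $P_j=0$ for all $t\ge\kappa T$.

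**Step 4: The Memory and the Output**

In run $-j$, put $Y_k=s_{j,k}y_k$. The gradient of $W$ vanishes on $[-3,3]^M$. While all $Y_k$ lie in $[0,3]$, a step changes $Y_k$ in two ways. The $h$ term subtracts an amount in $[0,Y_k/T]$. The caps add a nonnegative amount, which is at most $1$ for small $\gamma,\alpha$ and is zero if $Y_k\ge2$. By induction, $Y_k\in[0,3]$ always.

At a draw that exposes cell $k$ we have $W=D_a=P_j=0$, so $\phi_{i,j,a}\ge1$ and $\sigma'(\phi_{i,j,a})=1$. If $e_t$ is the exposure of cell $k$ at step $t$, then
$$Y_k^{[t+1]}\ge(1-1/T)\,Y_k^{[t]}+\gamma e_t\,\mathbf 1\{Y_k^{[t]}\le1\}.$$
We have $(1-1/T)^T\ge1/4$. So a cell with total exposure at least $1/(12B)$ satisfies $Y_k\ge\frac14\min\{1,\gamma/(12B)\}=\zeta$ at all times $t\ge(1-\kappa)T$. If there are at least $R$ such cells, then $\Psi_j\ge1$ at those times.

While $|\bar v|\le3$, each retained draw increases $\beta_j\bar v$ by $\alpha\sigma'(\rho_j)/(BT)$. So $\beta_j\bar v$ is nondecreasing and stays in $[0,\alpha]$. When $\Psi_j\ge1$ and $P_j=0$, we have $\rho_j\ge1$, and the increase is exactly $\alpha/(BT)$.

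Consider the last $\min\{T-t_1,\lfloor\kappa T\rfloor\}\ge\kappa(T-t_1)/2$ steps. By Markov's inequality, at least half of their draws are retained, except with probability $2/N$. This gives the inequality in (b). The total failure probability is at most $1/N+\kappa+2/N\le2\kappa$.

**Step 5: Information Revealed by Calls**

We may assume $K\le NR$, since otherwise (c) is trivial. Condition on a regular schedule, on $\pi$, and on the estimator's randomness. By Step 3, the secrets are still independent and uniform given the free information.

Consider the following modified oracle.

- A call $(i,\theta)$ is *charged* to the unique $j$ with $P_j\le8$, if there is one. Uncharged calls involve no secrets.
- If some address $a$ also has $D_a\le8$, the oracle reveals $s_{j,\pi(i,a)}$.
- Once more than $(1-2\kappa)R$ calls have been charged to $j$, sample $j$ is *opened*, and all its secrets are revealed.
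- A call charged to an unopened $j$ is answered as if the read cap were absent. All other calls are answered correctly.

By Step 1, these answers depend only on revealed secrets. So the unrevealed secrets remain independent and uniform.

An answer can be wrong only if the call is charged to an unopened $j$ and has $\Psi_j>1-\kappa$. The cells revealed before that call contribute at most $(1-2\kappa)R$ to $R\Psi_j$. For the other cells, concavity and $\psi(0)=0$ give
$$\psi(s_{j,k}y_k)\le s_{j,k}\operatorname{sgn}(y_k)\,\psi(|y_k|),\qquad 0\le\psi(|y_k|)\le1 .$$
By Hoeffding's inequality, their sum exceeds $\kappa R$ with conditional probability at most $e^{-\kappa^2R^2/(2M)}$. So the true and modified interactions differ with probability at most $NRe^{-\kappa^2R^2/(2M)}$. This is at most $1/N$ for large $N$, because $R$ and $M$ have order $\tau\ge N$.

In the modified interaction, at most $K/((1-2\kappa)R)$ samples are opened. Every other $\beta_j$ is guessed correctly with probability $1/2$. Adding $1/N$ for irregular schedules proves (c).

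**Step 6: The Cost Bound**

Take $q(t_1)=0$ and $q(T)=e_v$, so that the target is $Q_{-j}^{[0,T]}(e_v)$. By (b) and Chebyshev's inequality, an estimator as in Definition 4 outputs the sign $\beta_j$ with probability at least $1-3\kappa$. Then (c) gives
$$K\ge(1-6\kappa-4/N)(1-2\kappa)\,mR\ge(1-9\kappa)\,mR. \qquad\blacksquare$$

## Appendix B. Addressing Schemes

### B.1 Addresses from the Schedule: Theorems 1 and 2

**Step 1: The Scheme**

Take $\eta=1$, so that $\tau=T$. Set
$$r=d+1,\qquad \lambda=\tfrac1{10B},\qquad M=\lceil2BT/\kappa^2\rceil,\qquad R=(1-4\kappa)BT.$$
Let $x\in\mathbb R^N$ and $A_i(x)=(1-\lambda)\,g(\|x-e_i\|)$. Here $g$ is smooth, $g(s)=s^2/2$ on $[0,3]$, $0\le g''\le1$, and $g''=0$ on $[4,\infty)$.

An address is a word $a=(a_1,\dots,a_r)$ of multisets of size $B$. For such a multiset $S$, write $\bar e_S=\frac1B\sum_{i\in S}e_i$. Define
$$x_a=(1-\lambda)\sum_{l=1}^r\lambda^{l-1}\bar e_{a_l},\qquad D_a(x)=\sigma\big(4(\lambda^{-r}\|x-x_a\|-3)\big).$$
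The values $\pi(i,a)$ are independent and uniform in $[M]$.

Property (S1) holds with $G_0=4$ and a constant $C_0$ depending on $B,d,\kappa$. Distinct multisets satisfy $\sqrt2/B\le\|\bar e_S-\bar e_{S'}\|\le\sqrt2$. So if $a$ and $a'$ first differ at position $l$,
$$\|x_a-x_{a'}\|\ge\sqrt2\,\lambda^{l-1}\big((1-\lambda)/B-\lambda\big)\ge11\lambda^r .$$
Hence $D_a+D_{a'}\ge4(11-6)-1=19$, which is (S2). If $D_a\le8$, then $\|x-x_a\|<1$, so $\nabla^2A_i=(1-\lambda)I$. This gives (S3).

**Step 2: The Address Records Recent Batches**

Choose $\gamma\le\lambda^{2r}/8$. The caps then contribute a vector of norm at most $\lambda^r/2$ to $\nabla_x\ell_i$.

If $\|x\|\le2$, the next iterate is an average of one point per draw. An omitted draw contributes $x$. A retained draw $i$ contributes a point within $\lambda^r/2$ of $\lambda x+(1-\lambda)e_i$. So $\|x\|\le2$ at all times.

Put $a(t)=(S_{t-1},\dots,S_{t-r})$. If none of these batches contains $j$, then in run $-j$,
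$$\|x^{[t]}-x_{a(t)}\|\le2\lambda^r+\frac{\lambda^r}{2(1-\lambda)}\le3\lambda^r .$$
Thus $D_{a(t)}(x^{[t]})=0$.

**Step 3: Counting Exposed Cells**

Assign each draw $i$ at a step $t\ge r$ the label $(i,a(t))$ and the cell $\pi(i,a(t))$. Two draws fewer than $r$ steps apart have equal labels with probability at most $1/N$. For any other pair the two words are independent, and they coincide with probability at most $(B/N)^r\le B^r/(NT)$. Distinct labels share a cell with probability $1/M$.

So for large $N$, the expected number of pairs of draws that share a cell is at most
$$BT\Big(\frac{rB}N+\frac{B^{r+1}}N+\frac{BT}M\Big)\le\kappa^2BT.$$
With probability at least $1-\kappa$, there are at most $\kappa BT$ such pairs.

On a regular schedule, at most $2BT/N$ batches contain $j$. Discard each middle step $t$ for which one of $S_{t-r},\dots,S_t$ contains $j$. For large $N$, at least $(1-3\kappa)T$ middle steps remain. By Step 2, each of their draws gives exposure $1/B$ to its cell. So at least $(1-3\kappa)BT-\kappa BT=R$ distinct cells are exposed, which is (S4).

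**Step 4: Conclusion**

Here $G\le C\max\{1,N/\sqrt T\}$, so $\sqrt\tau/(\eta G)\ge c\,\delta^*$. Proposition 6(d) gives $\mathcal C(m,\delta)\ge(1-13\kappa)mBT$ for $\delta\le c\,\delta^*$, after decreasing $c$. Running the argument with $\kappa/13$ in place of $\kappa$ proves Theorem 1. Parts (b) and (c), with $m=N$, prove Theorem 2. The dimension is $2N+M+1=O(T)$. $\blacksquare$

### B.2 Addresses from a Clock: Theorem 3

**Step 1: The Scheme**

Let $\kappa=1/10$, and let $n$ be an integer with $N\le n\le T/N$. Take
$$\eta=Nn/T,\qquad \tau=M=Nn,\qquad R=Nn/40.$$
The addresses are $a\in[n]$, and $\pi$ is a bijection from $[N]\times[n]$ to $[M]$. Let $x\in\mathbb R$, $\bar x=x/\sqrt\tau$ and $l_a=20n+40(a-1)$. Define
$$D_a=\sigma(l_a-\bar x)+\sigma(\bar x-l_a-20),\qquad A_i=\sum_aD_a-100\,n\bar x .$$
The function $D_a$ vanishes on $[l_a,l_a+20]$. These intervals are at least $20$ apart, which gives (S2). Property (S3) is immediate. The second derivatives of the $D_a$ have disjoint supports, so (S1) holds for large $N$ with $G_0=101\sqrt{n/N}$.

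**Step 2: Counting Exposed Cells**

Including the effect of the caps, each retained draw increases $\bar x$ by an amount between $98n/(BT)$ and $102n/(BT)$. Continue run $-j$ indefinitely.

Let block $a$ consist of the $\lfloor20T/(102n)\rfloor\ge T/(6n)$ steps that start when $\bar x$ first reaches or passes $l_a$. Throughout this block $D_a=0$. The blocks are disjoint and start at stopping times, so their draws are independent and uniform.

On a regular schedule, $\bar x<20n$ up to time $T/10$, and $\bar x>60n$ at time $\lfloor0.9T\rfloor$. So all blocks consist of middle steps.

For $i\ne j$, the number $X$ of draws of $i$ in a block is binomial with mean $\mu\ge B/(6\eta)\ge1/6$. The Paley–Zygmund inequality gives
$$\Pr(X\ge\mu/2)\ge\frac{\mu}{4(1+\mu)}\ge\frac1{28}.$$
On this event $\eta X/B\ge1/12$. The numbers of such $i$ in the $n$ blocks are independent, lie in $[0,N]$, and have mean at least $N/30$. By Hoeffding's inequality, their sum is below $R$ with probability at most $e^{-2n/120^2}\le\kappa$. This is (S4).

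**Step 3: Conclusion**

Here $G\le C\sqrt{n/N}$, so $\sqrt\tau/(\eta G)\ge cT/n$. By Proposition 6(d), there is $c_1>0$ such that $\mathcal C(m,\delta)\ge mNn/400$ for $\delta\le c_1T/n$. For $\varepsilon\le c_1$ and $T\ge N^2$, choose
$$n=\min\{\lfloor T/N\rfloor,\ \lfloor c_1N/\varepsilon\rfloor\}\ge N.$$
Then $\varepsilon T/N\le c_1T/n$, and Theorem 3 follows. $\blacksquare$

## Appendix C. Proof of the Upper Bounds

Retraining gives the first claim of Theorem 4. For the last claim, (1) gives $|Q_{-j}^{[t_1,T]}(q)|\le2\eta G\nu_j(T)$. Since $\mathbb E\,\nu_j(T)^2\le2(T/N)^2$ for $T\ge N$, the estimate zero suffices. It remains to analyze Algorithm 1.

**Step 1: Comparison with Gradient Flow**

Let $f=\frac1N\sum_{i\ne j}\ell_i$, and let $\xi$ solve $\dot\xi=-\nabla f(\xi)$ with $\xi(0)=\theta^{[0]}$. Consider any recursion $w_{l+1}=w_l-\eta'g_l$ with $w_0=\theta^{[0]}$, $\|g_l\|\le G$ and $\mathbb E[g_l\mid w_l]=\nabla f(w_l)$. Put $\xi_l=\xi(l\eta')$. By convexity,
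$$\mathbb E\big[\|w_{l+1}-\xi_{l+1}\|^2\mid w_l\big]\le\|w_l-\xi_{l+1}\|^2+2\eta'\big(f(\xi_{l+1})-f(w_l)\big)+\eta'^2G^2 .$$
For fixed $w$, we have $\frac{d}{ds}\|w-\xi(s)\|^2\le2\big(f(w)-f(\xi(s))\big)$, and $f(\xi(s))$ is nonincreasing. Hence
$$\|w_l-\xi_{l+1}\|^2\le\|w_l-\xi_l\|^2+2\eta'\big(f(w_l)-f(\xi_{l+1})\big).$$
Adding the two inequalities and iterating gives
$$\mathbb E\|w_l-\xi_l\|^2\le l\,\eta'^2G^2. \tag{5}$$

**Step 2: Final Bound**

Inequality (5) applies to run $-j$ with $\eta'=\eta$, and to Algorithm 1 with $\eta'=\eta T/k$. The flow has speed at most $G$. So for each $t\le T$,
$$\big(\mathbb E\|w_{\lfloor kt/T\rfloor}-\theta_{-j}^{[t]}\|^2\big)^{1/2}\le\eta G\Big(\sqrt T+\frac T{\sqrt k}+\frac Tk\Big).$$
The two endpoints of the window together contribute a root-mean-square error of at most $2\eta G(\sqrt T+2T/\sqrt k)$. For $\delta\ge6\sqrt T$ and $k=\lceil36T^2/\delta^2\rceil$, this is at most $\delta\eta G$. $\blacksquare$
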